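\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,booktabs,cite}
\usepackage{algorithm,algpseudocode}

\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\kd}{\kappa_{\mathrm{det}}}
\newcommand{\ks}{\kappa_{\mathrm{sto}}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\Extend}{\textnormal{\textsc{Extend}}}
\newcommand{\Sample}{\textnormal{\textsc{Sample}}}
\newcommand{\Est}{\textnormal{\textsc{Est}}}

\begin{document}

\title{The price of limited memory in Monte Carlo planning with continuous states and actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limited memory MC planning}
\institute{}
\maketitle

\begin{abstract}
This paper studies the trade-off between time and memory in Monte Carlo planning. We consider control problems with $p$-dimensional states, $q$-dimensional actions, lookahead $D$ and a Lipschitz optimal $Q$-function. We ask how many rollouts are needed to find an $\eps$-optimal action with about $\eps^{-\mu}$ bits of memory, for $\mu<p$. For deterministic dynamics, we show that the answer is $(1/\eps)^{(p-\mu)\log_2D+O(1)}$, where the constant in $O(1)$ depends only on $p$ and $q$. The upper bound is attained by LM-BS, a limited memory bisection search. The lower bound holds for every rollout-based planner, uses no complexity assumption, and matches the coefficient of $\log_2D$ exactly. We then show that stochastic transitions make the exponent linear in $D$, and equal to $qD+O(1)$ when $\mu\leq p-q$.
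\end{abstract}

\section{Introduction}

Monte Carlo tree search selects an action by simulating trajectories, or \emph{rollouts}, from the current state \cite{kocsis}. It has been extended to continuous control by placing the HOO bandit algorithm \cite{bubeck}, or a variant, at each state node \cite{mansley,mao,dam}. The resulting planners are costly in both time and memory. To reduce these costs, Quinteiro, Melo and Santos \cite{quinteiro} proposed LD-HOO, which keeps the regret of HOO while storing a smaller tree. They then used it to plan $50$ steps ahead in low-dimensional control problems. Their guarantee concerns a single bandit, and it raises the question of whether memory can also be saved at no cost in the planning problem as a whole.

For a single bandit, very little memory is needed. A constant number of words suffices with finitely many arms \cite{liau}, and logarithmically many bits suffice in Lipschitz bandits \cite{zhu}, unless adaptivity is also restricted \cite{lyu}. For planning, there are two natural benchmarks. Let states have dimension $p$, let actions have dimension $q$, and let $D$ be the lookahead. In a deterministic system, trying all sequences of grid actions finds an $\eps$-optimal action with logarithmic memory and about $\eps^{-(Dq+2)}$ rollouts. Adaptive $Q$-learning, which shares information between nearby states, needs only about $\eps^{-(p+q+2)}$ rollouts but stores about $\eps^{-(p+q)}$ values \cite{sinclair}. It is not obvious that a large table is needed. The planner outputs a single action, and in a deterministic system even a complete near-optimal plan has only logarithmically many bits.

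The closest earlier work comes from the study of reachability in directed graphs. Savitch \cite{savitch} saves memory by enumerating the midpoint of a path and recursing on both halves, and Barnes et al.\ \cite{barnes} obtain a time-space trade-off by enumerating groups of midpoints. Lower bounds are known for automata that explore a graph by walking along its edges \cite{cook}. In particular, Edmonds, Poon and Achlioptas \cite{edmonds} show that probabilistic node-named jumping automata with space $M=O(v^{1-\delta})$ need time $2^{\Omega(\log^2(v/M))}$ on graphs with $v$ nodes. Our lower bound takes two ideas from this line of work: hard instances are built recursively, and the computation is cut into time windows in the manner of Borodin and Cook \cite{borodin}. However, the bound of \cite{edmonds} matches that of \cite{barnes} only up to a constant factor in the exponent. In planning, the exponent is the quantity of interest.

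This paper determines the exponent up to an additive constant (see Table~\ref{Tab:Results}). We first contribute LM-BS, which carries the recursion of Savitch and Barnes et al.\ over to noisy rewards and continuous states, with no continuity assumption on the dynamics. Our main contribution is a matching lower bound. With $N$ distinguishable states per step and $M$ bits of memory, each doubling of the lookahead costs every planner a factor of essentially $N/M$. To our knowledge, this sharp constant is new even for finite graphs. It comes from a nested construction that invokes the memory limit at many time scales within each doubling. Finally, we show that stochastic transitions make limited memory far more costly.

\begin{table}[tb]
\centering
\caption{Exponent of $1/\eps$ in the optimal number of rollouts, with $\eps^{-\mu}$ bits of memory up to logarithmic factors. The $O(1)$ terms are bounded in terms of $p$ and $q$.}
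\label{Tab:Results}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Dynamics & Memory & Exponent\\
\midrule
Deterministic & $0\leq\mu\leq p$ & $(p-\mu)\log_2D+O(1)$\\
Stochastic & $0\leq\mu\leq p-q$ & $qD+O(1)$\\
Stochastic & $0\leq\mu<p$ & at least $(D-1)\min\{q,p-\mu\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

This section describes the decision problems and the class of planners that we consider. Unless stated otherwise, $p$, $q$, $D$ and $\mu$ are fixed and $\eps\to0$. The notation $\Ot$ hides constants and powers of $\log(1/\eps)$.

\subsection{Markov decision problems}

We consider Markov decision problems (MDPs) with states in $[0,1]^p$, actions in $[0,1]^q$ and a given initial state $s_1$. At each step $d=1,\ldots,D$, the decision maker observes the state $S_d$ and selects an action $X_d$. The reward $Y_d$ and the next state $S_{d+1}$ are drawn from an unknown distribution that depends only on $(d,S_d,X_d)$. The MDP is \emph{deterministic} if $S_{d+1}$ is a function of $(d,S_d,X_d)$. Rewards may be random in either case. The optimal values are given by $V^*_{D+1}=0$ and
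\begin{equation*}
Q^*_d(s,x)=\mathbb{E}\left[Y_d+V^*_{d+1}(S_{d+1})\mid S_d=s,X_d=x\right],\qquad V^*_d(s)=\sup_xQ^*_d(s,x).
\end{equation*}
We make two assumptions. The first is a normalization.

\medskip\noindent\textbf{Assumption 1.} Rewards are nonnegative, and their sum along any trajectory, from any state and step, is at most $1$.

\medskip\noindent\textbf{Assumption 2.} Each $Q^*_d$ is $1$-Lipschitz on $[0,1]^{p+q}$ in the supremum norm.

\medskip
Assumption~2 is the usual condition in model-free learning on metric spaces \cite{sinclair}. Discounted problems with lookahead $D$ are covered by absorbing the discount into the rewards.

\subsection{Planners with limited memory}

A \emph{rollout} is a trajectory of $D$ steps from $s_1$. A \emph{planner with $n$ rollouts and $M$ bits} holds a string $\sigma_t\in\{0,1\}^M$ before rollout $t$, with $\sigma_1$ fixed. Its actions in that rollout, and the string $\sigma_{t+1}$, are arbitrary measurable functions of $t$, $\sigma_t$, a random seed and the observations made so far in that rollout. At the end, it returns an action $x$ that depends on $\sigma_{n+1}$ and the seed. The planner is \emph{$\eps$-correct} on a class of MDPs if, for each MDP in the class,
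\begin{equation*}
\mathbb{P}\left[Q^*_1(s_1,x)\geq V^*_1(s_1)-\eps\right]\geq2/3.
\end{equation*}

The clock, the seed and all computation within a rollout are free, which strengthens our lower bounds. Our algorithms do not need to store a seed, and they respect the memory limit at all times. As in Monte Carlo tree search, states are reached only by simulation from $s_1$. In a deterministic MDP, a planner can return to a state by storing and replaying the actions that led to it.

\begin{definition}[Planning exponent]
The exponent $\ks(D,\mu)$ is the infimum of the numbers $\kappa$ with the following property. For some constant $C$ and all sufficiently small $\eps$, there is a planner with at most $\eps^{-\kappa}$ rollouts and $\eps^{-\mu}\log^C(1/\eps)$ bits that is $\eps$-correct on all MDPs satisfying Assumptions~1 and~2. The exponent $\kd(D,\mu)$ is defined in the same way for deterministic MDPs.
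\end{definition}

\section{Limited Memory Bisection Search}

This section treats deterministic MDPs. At a high level, LM-BS performs forward dynamic programming, keeping the best known way of reaching each cell of the state space. It has room for only $B$ cells at a time. It therefore splits the lookahead in half, goes through the cells at the midpoint in groups of $B$, and recomputes both halves for each group.

Let $J=\lceil8D/\eps\rceil$ and $\eta=1/J$. We partition the state space into $J^p$ cubic \emph{cells} of side $\eta$, and the cells into $G=\lceil J^p/B\rceil$ \emph{groups} of size at most $B$. The \emph{grid actions} are the centers of the $J^q$ cubes of side $\eta$ in the action space.

A \emph{plan} $\pi$ of length $d$ is a sequence of $d$ grid actions. It leads from $s_1$ to a state $s(\pi)$ and collects an expected reward $u(\pi)$. Its \emph{value} is
\begin{equation*}
v(\pi)=u(\pi)+V^*_{d+1}(s(\pi)).
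\end{equation*}
The cell of $\pi$ is that of $s(\pi)$. As an exception, all plans of length $D$ are assigned to a single cell, which forms the only group at that length. The \emph{score} of $\pi$ is the empirical estimate of $u(\pi)$ from $L$ fresh rollouts that begin with $\pi$, with each reward rounded down to a multiple of $\eta/(2D)$. We take
\begin{equation}\label{Eq:Z}
L=\lceil2\eta^{-2}\ln(24Z)\rceil,\qquad\text{where}\quad Z=2BJ^q(6G)^{\lceil\log_2D\rceil}.
\end{equation}

A \emph{beam} $\P$ is a set of scored plans of equal length, at most one per cell. Its value $v(\P)$ is the largest value of its plans, or $-\infty$ if it is empty. When a plan is \emph{offered} to a beam, it is stored if its cell is vacant, and it replaces the occupant if its score is higher. Algorithm~\ref{Alg:LMBS} gives the complete procedure.

\begin{algorithm}[tb]
\caption{Limited Memory Bisection Search (LM-BS).}
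\label{Alg:LMBS}
\begin{algorithmic}[1]
\Function{Extend}{$\P,d,d',g$}\Comment{Extend from length $d$ to $d'$, into group $g$}
  \State $\P_{\mathrm{out}}\gets\emptyset$
  \If{$d'=d+1$}
    \For{each $\pi\in\P$ and each grid action $x$}
      \State Score $(\pi,x)$, and offer it to $\P_{\mathrm{out}}$ if its cell is in $g$
    \EndFor
  \Else
    \State $d''\gets\lceil(d+d')/2\rceil$
    \For{each group $g'$, three times}
      \State $\P'\gets\Extend(\P,d,d'',g')$\label{Line:First}
      \State Offer each plan in $\Extend(\P',d'',d',g)$ to $\P_{\mathrm{out}}$\label{Line:Second}
    \EndFor
  \EndIf
  \State\Return $\P_{\mathrm{out}}$
\EndFunction
\Statex{\bf Final action selection:}
\State Call $\Extend$ twice on the empty plan, with $d=0$ and $d'=D$
\State{\bf Return} the first action of the best-scored result (any action if there is none)
\end{algorithmic}
\end{algorithm}

\subsection{Error analysis for LM-BS}

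Two states in the same cell have similar values, but they may have unrelated successors. Moreover, scores are noisy, so each recomputation of $\P'$ may select different states. The group that contains a good continuation can thus change from one call to the next. We deal with this by bounding the \emph{sum} of the success probabilities over all groups.

\begin{proposition}\label{Prop:LMBS}
For every $B\geq1$, LM-BS is $\eps$-correct on deterministic MDPs satisfying Assumptions~1 and~2.
\end{proposition}

\begin{proof}
The proof has three steps.

\paragraph{First step.} The recursion has depth $\lceil\log_2D\rceil$ and each call makes at most $6G$ recursive calls, so at most $Z$ scores are computed. Rounding changes a score by at most $\eta/2$. By Hoeffding's inequality, all scores are within $\eta$ of their targets with probability at least $1-2Ze^{-L\eta^2/2}\geq11/12$.

We analyze the modified algorithm in which each score is projected onto $[u(\pi)-\eta,u(\pi)+\eta]$. It coincides with LM-BS with probability at least $11/12$. Since $V^*_d$ varies by at most $\eta$ in a cell, in the modified algorithm
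\begin{equation}\label{Eq:Offer}
v(\P_{\mathrm{out}})\geq v(\pi)-3\eta\qquad\text{for every plan $\pi$ offered to $\P_{\mathrm{out}}$.}
\end{equation}

\paragraph{Second step.} Say that $\Extend(\P,d,d',g)$ \emph{succeeds} if its output has value at least $v(\P)-(7(d'-d)-3)\eta$. We show by induction on $d'-d$ that, for nonempty $\P$,
\begin{equation}\label{Eq:Sum}
\sum_g\mathbb{P}\left[\Extend(\P,d,d',g)\text{ succeeds}\right]\geq\frac12.
\end{equation}
Let $d'=d+1$ and let $\pi$ be the best plan in $\P$. By Assumption~2, some grid action $x$ has $v(\pi,x)\geq v(\pi)-\eta$. By \eqref{Eq:Offer}, the call for the group of $(\pi,x)$ always succeeds.

For $d'>d+1$, let $\theta(g',g)$ be the probability that the calls in lines~\ref{Line:First} and~\ref{Line:Second} both succeed in one iteration. The law of $\P'$ does not depend on $g$. Applying \eqref{Eq:Sum} to the second call, conditionally on $\P'$, and then to the first call gives $\sum_{g',g}\theta(g',g)\geq1/4$. By \eqref{Eq:Offer}, the outer call succeeds whenever both inner calls succeed in some iteration. The iterations are independent, and $1-e^{-y}$ is subadditive for $y\geq0$. Hence the sum in \eqref{Eq:Sum} is at least
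\begin{equation*}
\sum_g\Big(1-e^{-3\sum_{g'}\theta(g',g)}\Big)\geq1-e^{-3/4}>\frac12.
\end{equation*}

\paragraph{Third step.} There is only one group at length $D$, so at least one of the two top-level calls succeeds with probability at least $3/4$. The selected plan then has value at least $V^*_1(s_1)-(7D-1)\eta\geq V^*_1(s_1)-\eps$. The $Q$-value of its first action is no smaller. The total probability of failure is at most $1/4+1/12=1/3$.\qed
\end{proof}

\subsection{Time and space complexity of LM-BS}\label{Sec:Complexity}

LM-BS uses at most $ZL$ rollouts. Each level of the recursion stores a few counters and at most three beams, and a scored plan takes $O(D(p+q)\log J)$ bits. For $0\leq\mu\leq p$, let $B=\lceil\eps^{-\mu}\rceil$. The memory is then $O(\eps^{-\mu}\log(1/\eps))$ bits and $G=O(\eps^{-(p-\mu)})$, so \eqref{Eq:Z} gives
\begin{equation}\label{Eq:Upper}
\kd(D,\mu)\leq\mu+q+2+(p-\mu)\lceil\log_2D\rceil.
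\end{equation}
For $\mu=p$, this is the exponent $p+q+2$ of table-based methods. For $\mu=0$ and the dimensions of the pendulum in \cite{quinteiro} ($p=2$, $q=1$, $D=50$), it is $15$, against $52$ for exhaustive search.

\subsection{Comparison with other planners}

Our main result states that no planner improves on \eqref{Eq:Upper} by more than an additive constant.

\begin{theorem}\label{Theo:Det}
Let $0\leq\mu<p$, $b=\lceil p/q\rceil$ and $D\geq34b$. Then
\begin{equation*}
\mu+(p-\mu)\log_2\frac{D}{68b}\;\leq\;\kd(D,\mu)\;\leq\;\mu+q+2+(p-\mu)\lceil\log_2D\rceil.
\end{equation*}
The lower bound holds even if rewards are deterministic.
\end{theorem}

We outline the lower bound here. The complete proof is in Appendix~\ref{App:Det}.

\begin{proof}[Sketch]
The argument has four steps. We write $N$ for the number of states available per step, and $W$ for a number somewhat larger than the memory.

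\paragraph{First step.} We build a random maze out of parallel \emph{wires}. At a \emph{switch}, one secret action out of $a$ stays on the current wire, and the others lead to random decoy wires. Decoys look like the other wires until they die at a later \emph{gate}. A block of level $k$ consists of a block of level $k-1$ (the \emph{guard}), then $r$ switches, another block of level $k-1$ (the \emph{core}), and the $r$ gates in reverse order.

\paragraph{Second step.} Decoys can be recognized by following them to their gate, or by seeing them twice at their switch. We show that, as long as only a small fraction of the decoys has been seen, getting more than $W$ wires through a gate requires bringing of order $aW$ wires to it. This fails with probability exponentially small in $W$, so it holds for all memory contents at once.

\paragraph{Third step.} Suppose that any $T$ consecutive rollouts get at most $W$ wires through the guard, and at most $W$ through the core. We show that about $a^jT$ rollouts are needed to get more than $W$ wires through the $j$th gate after the core. In that time at most $a^jW$ wires cross the guard, and $r-j$ switches separate the guard from the $j$th switch. That switch is therefore entered on at most $a^j W\cdot a^{r-j}=a^rW$ wires, whatever the value of $j$. About $a^{r+1}W$ decoys are then enough for the second step to apply.

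\paragraph{Fourth step.} With $a^{r+1}W\approx N$, each level roughly doubles the length and multiplies the time by about $(N/W)^{r/(r+1)}$. Letting $r$ grow quadratically with the level keeps the total loss in the exponent bounded. Embedding the maze in a grid with $N\approx\eps^{-p}$ cells gives the result.\qed
\end{proof}

In particular, the exponent is bounded in $D$ if and only if $\mu\geq p$, that is, if and only if the planner can store a table over the state space. The same construction gives a sharp superpolynomial bound for finite problems.

\begin{corollary}\label{Cor:Finite}
Fix $0<\delta<1$. Let $N\to\infty$, $M=\lceil N^{1-\delta}\rceil$ and $D\to\infty$ with $D=N^{o(1)}$. Consider deterministic MDPs with $N$ states per step and $N$ actions that satisfy Assumption~1. The least number of rollouts of a $\frac12$-correct planner with $M$ bits is
\begin{equation*}
(N/M)^{(1+o(1))\log_2D}.
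\end{equation*}
\end{corollary}

\section{Monte Carlo Planning with Stochastic Transitions}

LM-BS relies on replaying a plan to return to a state. With stochastic transitions this is no longer possible, and the dependence on the lookahead changes from logarithmic to linear.

\begin{theorem}\label{Theo:Sto}
For $0\leq\mu<p$ and $D\geq2$,
\begin{equation*}
(D-1)\min\{q,p-\mu\}\;\leq\;\ks(D,\mu)\;\leq\;Dq+p+2.
\end{equation*}
The upper bound is attained with $O(\log(1/\eps))$ bits.
\end{theorem}

The proof is in Appendix~\ref{App:Sto}. The lower bound uses a variant of the combination lock (see, e.g., \cite{kakade}) in which the state is redrawn at every step, so that remembering a few states is of little use. The upper bound combines sparse sampling \cite{kearns} with multilevel Monte Carlo for nested expectations \cite{giles,syed}. Sparse sampling needs to sample repeatedly from a given cell, and we achieve this by waiting for a random rollout to hit it. The wait is long for rare cells, but we show that those cells are requested proportionally less often.

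When $\mu\leq p-q$, the exponent is $qD+O(1)$. A planner with such a memory must then pay for essentially the whole tree of action sequences, even though the values are smooth in the state.

\section{Conclusion}

In this work, we determined the cost of limited memory in rollout-based planning, up to an additive constant in the exponent. The exponent is $(p-\mu)\log_2D+O(1)$ for deterministic dynamics, and $qD+O(1)$ for stochastic dynamics when $\mu\leq p-q$. The memory savings that are free for a single bandit therefore do not extend to long lookaheads. These are worst-case results about the best possible planner, and they do not address the consistency of the particular tree search proposed in \cite{quinteiro}.

Several questions remain for future research. For stochastic dynamics and $p-q<\mu<p$, our two bounds have different slopes in $D$. Our hard instances have Lipschitz values but discontinuous dynamics, and we do not know whether Lipschitz dynamics lower the exponent. Finally, our lower bounds do not apply to simulators that can be started from an arbitrary state.

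\begin{thebibliography}{99}

\bibitem{barnes} Barnes, G., Buss, J.F., Ruzzo, W.L., Schieber, B.: A sublinear space, polynomial time algorithm for directed $s$-$t$ connectivity. SIAM J. Comput. \textbf{27}(5) (1998)

\bibitem{borodin} Borodin, A., Cook, S.: A time-space tradeoff for sorting on a general sequential model of computation. SIAM J. Comput. \textbf{11}(2) (1982)

\bibitem{bubeck} Bubeck, S., Munos, R., Stoltz, G., Szepesv\'ari, C.: $\mathcal{X}$-armed bandits. J. Mach. Learn. Res. \textbf{12} (2011)

\bibitem{cook} Cook, S., Rackoff, C.: Space lower bounds for maze threadability on restricted machines. SIAM J. Comput. \textbf{9}(3) (1980)

\bibitem{dam} Dam, T.: Power mean estimation in stochastic continuous Monte-Carlo tree search. In: ICML (2025)

\bibitem{edmonds} Edmonds, J., Poon, C.K., Achlioptas, D.: Tight lower bounds for $st$-connectivity on the NNJAG model. SIAM J. Comput. \textbf{28}(6) (1999)

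\bibitem{giles} Giles, M.B.: Multilevel Monte Carlo path simulation. Oper. Res. \textbf{56}(3) (2008)

\bibitem{kakade} Kakade, S.: On the sample complexity of reinforcement learning. Ph.D. thesis, University College London (2003)

\bibitem{kearns} Kearns, M., Mansour, Y., Ng, A.: A sparse sampling algorithm for near-optimal planning in large Markov decision processes. In: IJCAI (1999)

\bibitem{kocsis} Kocsis, L., Szepesv\'ari, C.: Bandit based Monte-Carlo planning. In: ECML (2006)

\bibitem{liau} Liau, D., Price, E., Song, Z., Yang, G.: Stochastic multi-armed bandits in constant space. In: AISTATS (2018)

\bibitem{lyu} Lyu, Z., Huang, Z.: Memory--batch tradeoffs in Lipschitz bandits. arXiv:2608.07922 (2026)

\bibitem{mansley} Mansley, C., Weinstein, A., Littman, M.: Sample-based planning for continuous action Markov decision processes. In: ICAPS (2011)

\bibitem{mao} Mao, W., Zhang, K., Xie, Q., Ba\c{s}ar, T.: POLY-HOOT: Monte-Carlo planning in continuous space MDPs with non-asymptotic analysis. In: NeurIPS (2020)

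\bibitem{quinteiro} Quinteiro, R., Melo, F.S., Santos, P.A.: Limited depth bandit-based strategy for Monte Carlo planning in continuous action spaces. arXiv:2106.15594 (2021)

\bibitem{savitch} Savitch, W.J.: Relationships between nondeterministic and deterministic tape complexities. J. Comput. Syst. Sci. \textbf{4}(2) (1970)

\bibitem{sinclair} Sinclair, S.R., Banerjee, S., Yu, C.L.: Adaptive discretization in online reinforcement learning. arXiv:2110.15843 (2021)

\bibitem{syed} Syed, Y., Wang, G.: Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In: ICML (2023)

\bibitem{zhu} Zhu, X., Huang, Z.: Lipschitz bandits in optimal space. In: ICLR (2025)

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{Theo:Det}}\label{App:Det}

The upper bound is \eqref{Eq:Upper}. For the lower bound, we first establish two auxiliary results and then follow the four steps of the sketch.

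\subsection{Auxiliary results}

A \emph{maze} is a finite MDP whose nodes are arranged in layers $1,\ldots,D+1$. Layer~$1$ contains only the root. Every other layer contains a \emph{sink}, which leads only to the next sink. Any action whose effect we do not specify leads to the sink. The last layer contains at most one \emph{goal}. Entering it gives reward $1$, and there are no other rewards. The \emph{width} is the largest number of nodes in a layer. When counting the nodes that a planner reaches, we count distinct nodes and ignore sinks.

The first lemma reduces our problem to planning in mazes.

\begin{lemma}\label{Lem:Embed}
Let $J=\lfloor1/(4\eps)\rfloor\geq1$. Suppose that a planner is $\eps$-correct on all MDPs satisfying Assumptions~1 and~2. Then a planner with the same $n$ and $M$ is $\frac12$-correct on all mazes of width at most $J^p$ with at most $J^q$ actions. The same holds if both classes are restricted to deterministic transitions and rewards.
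\end{lemma}

\begin{proof}
Partition the state and action spaces into cubes of side $1/J$, each containing its lower faces. Assign one state cube to each node of a layer, and one action cube to each action of the maze. Unused state cubes behave as the sink, and unused action cubes lead to it. For a state or action $y$, let $\beta(y)\in[0,1/(2J)]$ be its distance to the boundary of its cube. Let $s_1$ be the center of the cube of the root.

From $(s,x)$, draw the next node as in the maze, and let $\beta'=\min\{\beta(s),\beta(x)\}$. The next state $s'$ is the center of the cube of that node, with its first coordinate decreased by $1/(2J)-\beta'$. Thus $\beta(s')=\beta'$. The reward is $\beta'$ if the node is the goal, and zero otherwise.

Let $f_d(s,x)\in[0,1]$ be the optimal $Q$-value, in the maze, of the node and action that correspond to $(s,x)$. Backward induction gives
\begin{equation*}
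Q^*_d(s,x)=\min\{\beta(s),\beta(x)\}\,f_d(s,x).
\end{equation*}
On each cube of $[0,1]^{p+q}$, this function is $1$-Lipschitz and vanishes on the boundary. Hence it is $1$-Lipschitz everywhere, and both assumptions hold.

A planner in the maze can compute these states and rewards within each rollout, and so it can simulate the given planner. If $x$ is $\eps$-optimal at $s_1$, then $f_1(s_1,x)\geq\max_{x'}f_1(s_1,x')-2J\eps$, and $2J\eps\leq1/2$.\qed
\end{proof}

We now describe the components of the hard maze. A \emph{block on $m$ wires} is a sequence of consecutive layers with $m$ \emph{inputs} in the first and $m$ \emph{outputs} in the last, besides the sinks. We require that output $i$ can be reached from input $i$ and from no other input. A single layer is a block. Two blocks on $m$ wires are \emph{concatenated} by identifying the outputs of the first with the inputs of the second.

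A block on $m+m'$ wires can be \emph{wrapped} as follows, where $[m]=\{1,\ldots,m\}$. Draw a uniformly random injection $\tau:[m]\to[m+m']$, and call the $m'$ elements outside its image \emph{decoys}. Draw independent uniform \emph{keys} $y_i\in[a]$ for $i\in[m]$. Then add two steps.
\begin{itemize}
\item The \emph{switch} precedes the block and has $m$ inputs. At input $i$, action $y_i$ leads to input $\tau(i)$ of the block. Each other action in $[a]$ leads to an independent uniform decoy input, drawn once when the maze is built.
\item The \emph{gate} follows the block, and its inputs are the outputs of the block. Its input $\tau(i)$ leads to its output $i$. Its decoy inputs lead to the sink.
\end{itemize}
The result is a deterministic block on $m$ wires.

An \emph{explorer} is any deterministic procedure, with unlimited memory, that performs finitely many rollouts in a maze without a goal. The next lemma limits what an explorer can achieve against one switch.

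\begin{lemma}\label{Lem:Switch}
Consider one wrapping inside an otherwise fixed deterministic maze, and fix an explorer. Let $w$ and $R$ be positive integers with $R\leq2^{a-1}$ and $m'\geq2^{16}Ra$. With probability at least $1-2^{1-w}$, the following holds at all times. If the explorer has reached at most $R$ inputs of the switch and at most $wa/16$ inputs of the gate, then it has reached at most $3w$ outputs of the gate.
\end{lemma}

\begin{proof}
When the explorer first reaches input $i$ of the switch, we \emph{open row $i$}: we reveal the destinations of all $a$ actions, which we call the \emph{entries} of the row. When it first reaches input $v$ of the gate, we \emph{test} $v$: we reveal where $v$ leads. If $v=\tau(i)$, the test is \emph{positive} and row $i$ is \emph{solved}. By the definition of a block, every tested $v$ occurs in an open row.

The revealed information, or \emph{view}, determines the run until the next opening or test. We stop just before the number of open rows would exceed $R$ or the number of tests would exceed $wa/16$. It suffices to bound the number of positive tests. An entry is \emph{unique} if its destination occurs in no other entry of an open row. It is \emph{live} if it is unique and its destination is untested.

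We claim that, given the view, the key of an unsolved open row is uniform over its live entries. Fix a view with $\rho$ open rows and $U$ distinct destinations. A choice of keys for these rows is compatible with the view exactly when each solved row selects its positively tested entry and each unsolved row selects a live entry. Given any compatible choice, the view occurs if and only if:
\begin{itemize}
\item $\tau$ takes the $\rho$ selected values on the open rows;
\item the image of $\tau$ avoids the other $U-\rho$ destinations;
\item the $\rho(a-1)$ decoy draws in the open rows take the observed values.
\end{itemize}
By symmetry, the probability of these conditions is the same for every compatible choice. The keys are independent and uniform a priori, so the claim follows.

Call a positive test \emph{lucky} if its row had at least $a/2$ live entries just before the test. A test can be positive only at the destination of a live entry, and each destination belongs to at most one live entry. By the claim, each test is lucky with conditional probability at most $2/a$. The probability of $w$ or more lucky tests is thus at most
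\begin{equation*}
\binom{\lfloor wa/16\rfloor}{w}\Big(\frac2a\Big)^w\leq\Big(\frac e8\Big)^w\leq2^{-w}.
\end{equation*}

Call a row \emph{crowded} if more than $a/4$ of its entries are not unique in the final view. Key entries are always unique. Conditionally on $\tau$ and the keys, the decoy entries of successively opened rows form independent lists of $a-1$ independent uniform decoys. Extend this sequence to exactly $R$ lists, which can only increase crowding.

Fix $w$ of these lists. Expose the other lists first, and then the entries of these $w$ lists one at a time. Each entry repeats an earlier value with conditional probability at most $Ra/m'\leq2^{-16}$. At least half of the non-unique entries in the $w$ lists are such repeats, since a first occurrence can be paired with the second occurrence of the same value. If all $w$ lists are crowded, they therefore contain at least $wa/8$ repeats. This has probability at most $2^{wa}\,2^{-16wa/8}=2^{-wa}$. Hence the probability of $w$ or more crowded rows is at most $R^w2^{-wa}\leq2^{-w}$.

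Finally, consider a row that is not crowded and is solved by a test that is not lucky. At least $3a/4$ of its entries remain unique throughout, but fewer than $a/2$ were live at that test. So more than $a/4$ of these unique entries were tested. Their destinations occur in no other open row, so there are at most $(wa/16)/(a/4)=w/4$ such rows.

Each row is solved at most once. Outside an event of probability $2^{1-w}$, the number of positive tests is thus at most $w+w+w/4\leq3w$.\qed
\end{proof}

\subsection{Proof of the theorem}

The first three steps use general parameters, so that they also apply to Corollary~\ref{Cor:Finite}. Consider a planner for mazes with $n$ rollouts and $M$ bits. Let $w$, $b$, $K$, $a_0,\ldots,a_K$ and $r_1,\ldots,r_K$ be positive integers, and let $W=3w$. Suppose that
\begin{gather}
w\geq M+\log_2(16Dn),\qquad a_0\geq4,\qquad a_0^b\geq8W,\label{Eq:Par1}\\
a_k\geq48,\qquad Wa_k^{r_k}\leq2^{a_k-1}\qquad(1\leq k\leq K),\label{Eq:Par2}\\
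b+\sum_{k=1}^K2^{K-k+1}r_k\leq D.\label{Eq:Par3}
\end{gather}
Define
\begin{equation*}
m'_k=2^{16}Wa_k^{r_k+1},\qquad T_0=W,\qquad T_k=\lfloor a_k/48\rfloor^{r_k}\,T_{k-1}.
\end{equation*}

\paragraph{First step.} We define random blocks $\B_k(m)$ on $m$ wires. The block $\B_0(m)$ is a single layer. For $k\geq1$, take a copy of $\B_{k-1}(m+r_km'_k)$, called the \emph{core}. Wrap it $r_k$ times, each time with $a_k$ actions and $m'_k$ decoys. Then place a copy of $\B_{k-1}(m)$, called the \emph{guard}, in front of the result. This concatenation is $\B_k(m)$. All wrappings, in all copies, are independent.

The maze begins with a complete $a_0$-ary tree of depth $b$, whose leaves are the inputs of $\B_K(a_0^b)$. The length $\ell_k$ of $\B_k$ satisfies $\ell_0=0$ and $\ell_k=2\ell_{k-1}+2r_k$, so by \eqref{Eq:Par3} the construction fits in $D$ steps. We prolong each output wire to the last layer, and place the goal at the end of an independent, uniformly chosen wire. The width is at most
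\begin{equation}\label{Eq:Width}
1+a_0^b+\sum_{k=1}^Kr_km'_k.
\end{equation}
Exactly one action at the root has value $1$, and all others have value $0$.

\paragraph{Second step.} Fix the seed of the planner, and remove the goal. For each $t\leq n$ and $\sigma\in\{0,1\}^M$, the planner started at rollout $t$ with memory $\sigma$ is an explorer. We apply Lemma~\ref{Lem:Switch} to each such explorer and each wrapping, conditionally on all other wrappings. For a wrapping added at level $k$ we take $R=Wa_k^{r_k}$, which is allowed by \eqref{Eq:Par2} and the choice of $m'_k$.

There are at most $D$ wrappings. By \eqref{Eq:Par1}, the conclusions of the lemma hold simultaneously with probability at least
\begin{equation*}
1-Dn2^M2^{1-w}\geq7/8.
\end{equation*}
Call this event $\mathcal{E}$. It covers every possible memory content. On $\mathcal{E}$, the conclusion of the lemma therefore applies to every window of consecutive rollouts in the goal-free run, counting only the nodes reached in that window.

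\paragraph{Third step.} Assume that $\mathcal{E}$ holds. Call a layer \emph{$T$-slow} if every window of at most $T$ rollouts in the goal-free run reaches at most $W$ of its nodes. In that case, for any positive integer $\lambda$, a window of at most $\lambda T$ rollouts reaches at most $\lambda W$ of its nodes. We show by induction on $k$ that the output layer of every copy of $\B_k$ is $T_k$-slow.

For $k=0$, this holds because a rollout visits one node per layer. For $k\geq1$, fix a copy of $\B_k$ and write $a=a_k$, $r=r_k$, $\lambda=\lfloor a/48\rfloor$ and $T=T_{k-1}$. Number its wrappings $1,\ldots,r$ from the innermost to the outermost. A rollout crosses, in order,
\begin{equation*}
\text{guard},\ \text{switch }r,\ \ldots,\ \text{switch }1,\ \text{core},\ \text{gate }1,\ \ldots,\ \text{gate }r.
\end{equation*}
The output layers of the guard and the core are $T$-slow. We show by a second induction, on $j$, that the output layer of gate $j$ is $\lambda^jT$-slow. For $j=0$, this refers to the output layer of the core.

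Let $j\geq1$, and consider a window of at most $\lambda^jT$ rollouts.
\begin{itemize}
\item The input layer of gate $j$ is $\lambda^{j-1}T$-slow. The window reaches at most $\lambda W\leq wa/16$ of its nodes.
\item The window reaches at most $\lambda^jW$ outputs of the guard. Each of them has at most $a^{r-j}$ descendants among the inputs of switch $j$. The window thus reaches at most $\lambda^jWa^{r-j}\leq Wa^r$ inputs of that switch.
\end{itemize}
On $\mathcal{E}$, it follows that the window reaches at most $3w=W$ outputs of gate $j$. This completes the induction on $j$, and the case $j=r$ completes the induction on $k$.

Now suppose that $n\leq T_K$. On $\mathcal{E}$, the goal-free run reaches the end of at most $W$ wires. The goal is independent of that run, so it lies on one of these wires with probability at most $W/a_0^b\leq1/8$. If it does not, the runs with and without the goal are identical. The action returned by the goal-free run is the correct one with probability at most $1/a_0$. The planner therefore succeeds with probability at most $1/8+1/8+1/4=1/2$.

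This bound holds for every seed, and hence on average over the seed. We conclude that every planner that is $\frac12$-correct on all these mazes has
\begin{equation}\label{Eq:Time}
n>T_K=W\prod_{k=1}^K\lfloor a_k/48\rfloor^{r_k}.
\end{equation}

\paragraph{Fourth step.} Suppose that, for all small $\eps$, there are $\eps$-correct planners with $n\leq\eps^{-\kappa}$ and $M=\lceil\eps^{-\mu}\log^C(1/\eps)\rceil$, where we may assume $C\geq0$. Fix $0<\alpha<p-\mu$. Take $b=\lceil p/q\rceil$ and
\begin{gather*}
K=\Big\lfloor\log_2\frac{D}{17b}\Big\rfloor\geq1,\qquad r_k=bk(k+1)-1,\qquad a_k=\big\lfloor\eps^{-\alpha/(r_k+1)}\big\rfloor,\\
w=M+\lceil\log_2(16Dn)\rceil,\qquad a_0=\max\big\{4,\lceil(8W)^{1/b}\rceil\big\}.
\end{gather*}
Then \eqref{Eq:Par1} holds, and $\eps^{-\mu}\leq W=\Ot(\eps^{-\mu})$. Condition \eqref{Eq:Par2} holds for small $\eps$, since each $a_k$ grows as a positive power of $1/\eps$. Because $\sum_{k\geq1}k(k+1)2^{-k}=8$, the left side of \eqref{Eq:Par3} is at most $b+16b\,2^K\leq D$.

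The width \eqref{Eq:Width} is $\Ot(\eps^{-\mu-\alpha})=o(\eps^{-p})$. The number of actions is $o(\eps^{-q})$, since $\mu/b$ and $\alpha/(r_k+1)$ are smaller than $q$. Lemma~\ref{Lem:Embed} therefore applies for small $\eps$, and \eqref{Eq:Time} gives
\begin{equation*}
\kappa\geq\mu+\alpha\sum_{k=1}^K\Big(1-\frac1{bk(k+1)}\Big)\geq\mu+\alpha(K-1).
\end{equation*}
Letting $\alpha\to p-\mu$ and using $K-1\geq\log_2(D/(68b))$ proves the theorem.\qed

\subsection{Proof of Corollary~\ref{Cor:Finite}}

For the upper bound, run LM-BS with $\eta=1/(16D)$, one cell per state, and all $N$ actions in place of the $J^q$ grid actions. The proof of Proposition~\ref{Prop:LMBS} is unchanged. A plan takes $O(D\log N)$ bits and $O(\log D)$ beams are stored, so we can take $B=M/N^{o(1)}$. Then $6G=N^{\delta+o(1)}$. Since $D\to\infty$, \eqref{Eq:Z} gives $N^{(\delta+o(1))\log_2D}$ rollouts.

For the lower bound, we may assume $n\leq N^{\log_2D}$. Fix $r\geq1$, and take $b=1$, $w=2M$, $a_0=8W$, $r_k=r$, $a_k=\lfloor N^{\delta/(r+2)}\rfloor$ and $K=\lfloor\log_2(D/(2r))\rfloor$. For large $N$, conditions \eqref{Eq:Par1}--\eqref{Eq:Par3} hold, and both the width and the number of actions are at most $N$. By \eqref{Eq:Time}, $n\geq N^{(\delta r/(r+2)-o(1))\log_2D}$. Since $r$ is arbitrary, the result follows.\qed

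\section{Proof of Theorem~\ref{Theo:Sto}}\label{App:Sto}

\subsection{Lower bound}

Fix $0<\alpha<\min\{q,p-\mu\}$. Let $a=\lfloor\eps^{-\alpha}\rfloor$ and $N=\lfloor(J^p-1)/2\rfloor$, with $J$ as in Lemma~\ref{Lem:Embed}. We build a maze with two \emph{locks}. Each lock has $N$ nodes in each of the layers $2,\ldots,D$, and one \emph{end} node in the last layer. At the root, action $i\in\{1,2\}$ leads to a uniformly random node of lock $i$ in layer $2$.

Each node of a lock in layers $2,\ldots,D$ has an independent uniform key in $[a]$. Playing the key leads to a uniformly random node of the same lock in the next layer, drawn afresh in each rollout. The goal is one of the two ends, chosen uniformly. For small $\eps$, Lemma~\ref{Lem:Embed} applies to this maze.

Consider a planner with $M=\Ot(\eps^{-\mu})$ bits and $n\leq(a/2)^{D-1}/20$ rollouts. Fix its seed and remove the goal. For a fixed rollout index $t$ and memory $\sigma$, the planner enters a fixed lock, or none. Let $F_d$ be the probability, over the transitions, that it is in that lock at layer $d$. Given that it is, its node is uniform. Hence, when $F_d>0$,
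\begin{equation*}
F_{d+1}=F_d\cdot\frac1N\sum_vU_v,
\end{equation*}
where $U_v$ is the probability that it plays the key of $v$, given that it is at $v$.

The law of the action played at $v$ depends only on the keys of earlier layers. Given those keys, the $U_v$ are independent, lie in $[0,1]$ and have mean at most $1/a$. By the Chernoff bound, $F_{d+1}\leq2F_d/a$ except with probability $e^{-N/(3a)}$. Since $p-\alpha>\mu$, we have $Dn2^Me^{-N/(3a)}\to0$. Thus, with probability $1-o(1)$ over the keys, $F_{D+1}\leq(2/a)^{D-1}$ for all $t$ and $\sigma$.

The goal-free run therefore reaches an end with probability at most $1/20+o(1)$. Unless it does, it coincides with the run in the maze with a goal. Its output is independent of the goal, so the planner succeeds with probability at most $1/2+1/20+o(1)<2/3$. Hence $\ks(D,\mu)\geq(D-1)\alpha$, and we let $\alpha\to\min\{q,p-\mu\}$.\qed

\subsection{Upper bound}

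We use cells and grid actions of side $\eta=1/J$, now with $J=\lceil16D/\eps\rceil$. The proof has three steps.

\paragraph{First step.} Let $\nu_d(z)$ be the probability that $S_d$ lies in cell $z$ when grid actions are chosen independently and uniformly. For $\nu_d(z)>0$, the procedure $\Sample(d,z,x)$ repeats such rollouts until $S_d\in z$, and then plays the grid action $x$. It returns the next cell and the reward, rounded down to a multiple of $\eta$. It uses $1/\nu_d(z)$ rollouts in expectation.

These samples define a finite MDP on the cells, with optimal values $\bar Q_d$ and $\bar V_d$. By induction on $d$, its state at step $d$ under uniform actions also has law $\nu_d$. Each step of backward induction adds an error of at most $\eta$ from each of three sources: rounding, the variation of $Q^*_d$ within a cell, and the action grid. Hence, for $s\in z$,
\begin{equation}\label{Eq:Aggregate}
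|\bar Q_d(z,x)-Q^*_d(s,x)|\leq3D\eta,\qquad|\bar V_d(z)-V^*_d(s)|\leq3D\eta.
\end{equation}
In particular, $\bar V_d(z)\in[0,2]$.

\paragraph{Second step.} We define an estimate $\Est(d,z,j)$ of $\bar V_d(z)$ with accuracy $2^{-j}$. Let $\Est(d,z,0)=1$, and $\Est(D+1,z,j)=0$ for $j\geq1$. Otherwise, $\Est(d,z,j)$ is the maximum over grid actions $x$ of
\begin{equation*}
\hat Q(x)=1+\hat Y+\sum_{i=1}^{j+1}\hat\Delta_i.
\end{equation*}
Here $\hat Y$ is the average of $L4^j$ rewards from $\Sample(d,z,x)$, with $L=\lceil\log^3(1/\eps)\rceil$. The term $\hat\Delta_i$ is the average of
\begin{equation*}
\Est(d+1,z',i)-\Est(d+1,z',i-1)
\end{equation*}
over $L4^{j+1-i}$ cells $z'$ from $\Sample(d,z,x)$. All calls use fresh samples. The planner runs this procedure at the root with $j_0=\lceil\log_2(4/\eps)\rceil$ and returns the maximizing action. All indices $j$ that occur are at most $j_0+D$. By backward induction on $d$, the call $\Est(d,z,j)$ makes $\Ot(J^{q(D-d+1)}4^j)$ calls to $\Sample$, and this number is deterministic.

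For the analysis, project each output $\Est(d,z,j)$ onto the interval of radius $2^{-j}$ around $\bar V_d(z)$. The expectation of $\hat Q(x)$ then telescopes, and lies within $2^{-j-1}$ of $\bar Q_d(z,x)$. The terms averaged in $\hat\Delta_i$ are independent and bounded by $3\cdot2^{-i}$ in absolute value. The squared ranges of all the weighted terms in $\hat Q(x)$ thus sum to at most $(9j+10)/(L4^j)$. By Hoeffding's inequality,
\begin{equation*}
\mathbb{P}\big[|\hat Q(x)-\bar Q_d(z,x)|>2^{-j}\big]\leq2e^{-L/(18j+20)}.
\end{equation*}
This is smaller than any power of $\eps$, while the number of estimates is polynomial in $1/\eps$. With probability $1-o(1)$, all estimates are therefore accurate and the projections have no effect. By \eqref{Eq:Aggregate}, the returned action then loses at most $\eps/2+6D\eta\leq\eps$.

\paragraph{Third step.} It remains to count rollouts. The recursion tree has a fixed shape, which is the same below every action. Each call to $\Sample$ at step $d$ descends from a sequence of $d-1$ grid actions, and every such sequence accounts for the same number of calls. The cell of the call is distributed as the state of the finite MDP after that sequence. Averaged over all calls at step $d$, its law is therefore $\n_d$. The average expected cost of a call is
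\begin{equation*}
\sum_{z:\,\nu_d(z)>0}\nu_d(z)\cdot\frac1{\nu_d(z)}\leq J^p.
\end{equation*}
The expected total number of rollouts is thus $\Ot(\eps^{-(Dq+p+2)})$. By Markov's inequality, stopping at $12$ times this bound adds at most $1/12$ to the probability of failure.

Finally, the recursion has depth $D$, and each level stores a constant number of counters, running sums and running maxima. These are rational numbers with $O(\log(1/\eps))$ bits, which gives the stated bound on the memory.\qed

\end{document}
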